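# Learning Juntas and Decision Trees in $n^{o(k)}$ Time under Almost Every Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of Boolean functions of degree at most $k$, a class that contains all $k$-juntas and all decision trees of depth $k$. The $n$ input bits are independent tosses of one coin of fixed bias $p$. The target is worst case and may depend on $p$. For $k=\Theta(\log n)$, known algorithms take time $n^{\Omega(k)}$. We give an algorithm based on correlation tests that, for *almost every* $p$, runs in time $n^{O(1)}2^{O(k\sqrt{\log n})}$. Decision trees of logarithmic depth are thus learned in time $n^{O(\sqrt{\log n})}$. We prove a matching statistical query lower bound for the same biases, already for juntas. We also show that for each $\varepsilon>0$, time $n^{\varepsilon k+O(1)}$ suffices for *all but finitely many* $p$. The analysis is arithmetic: correlations are integer polynomials in $p$, and an integer polynomial cannot be very flat at a typical point.

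## 1 Introduction

The setting of this paper is **learning under a biased coin**. A number $p\in(0,1)$ is fixed. An example is a pair $(x,f(x))$, where $x\in\{0,1\}^n$ has independent coordinates with $\Pr[x_i=1]=p$. We call this distribution $\mu_p$. The unknown target $f:\{0,1\}^n\to\{0,1\}$ has degree at most $k$ over the reals:

$$f(x)=\sum_{|S|\le k}a_S\,x^S,\qquad x^S=\prod_{i\in S}x_i. \tag{1}$$

A $k$-junta, meaning a function of $k$ unknown coordinates, has this form. So does a decision tree of depth $k$. The task is to recover $f$ exactly.

Few examples are needed, and the difficulty is computational. Searching over sets of $k$ variables costs about $n^k$. For $p=1/2$, Mossel, O'Donnell and Servedio [14] reduced the exponent by a constant factor, and they asked what can be done for a fixed $p\ne1/2$. A bias does make parities easy to detect. However, a target chosen with knowledge of $p$ can first turn biased bits into nearly fair ones and then take their parity. To our knowledge, no fixed $p\in(0,1)$ was known for which $(\log n)$-juntas can be learned in time $n^{o(\log n)}$.

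### 1.1 Our Contributions

**Algorithm:** We grow a family of sets of variables by correlation tests. Each test combines three sets already found with a small number of new variables. For almost every $p$, this learns every target of the form (1) in time $n^{O(1)}2^{O(k\sqrt{\log n})}$. The algorithm uses only statistical queries, so it tolerates random classification noise.

**Analysis:** For every $p$, we bound the running time in terms of how small integer polynomials can be near $p$. This also gives time $n^{\varepsilon k+O(1)}$ outside a finite set of algebraic biases that depends only on $\varepsilon$. For the explicit bias $p=1/\pi$ it gives time $n^{O(1)}2^{O(k\sqrt{\log n}\log\log n)}$.

**Lower bound:** For almost every $p$, and for $k$ between a constant multiple of $\sqrt{\log n}$ and $\sqrt n$, even weak learning of $k$-juntas has statistical query complexity $2^{\Omega(k\sqrt{\log n})}$. In that model, this determines the exponent for juntas and for decision trees up to a constant factor.

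### 1.2 Related Work

The junta problem is described by Blum [2]. Under the uniform distribution, [14] achieves time about $n^{0.7k}$ and Valiant [18] about $n^{0.6k}$, while statistical query algorithms need $n^{\Omega(k)}$ [3]. Ehrenfeucht and Haussler [6] learn trees of depth $k$ in time $n^{O(k)}$ under any distribution. Vardi [19] recently gave cryptographic lower bounds for juntas and trees when the distribution is unrestricted.

A second line of work fixes the target first and then randomizes the distribution. A fixed junta has nonzero first-order correlations under almost every product distribution [14, 7]. Kalai, Samorodnitsky and Teng [8] learn decision trees in polynomial time when all $n$ biases are perturbed independently; see [4, 5] for related smoothed models. In those guarantees the bad distributions depend on the target. Our distribution has one parameter, and one value of it serves all targets.

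A third line gives the learner several biases. Arpe and Mossel [1] learn juntas from several sources, using a higher-order Russo formula that is the case $U=\emptyset$ of (4) below. In the "learning from diversity" model of [8], each example has its own random bias, and trees of logarithmic depth are learned in polynomial time. We take from that work the ideas of treating moments as integer polynomials in the bias, and of squaring to keep lowest-degree terms from cancelling. That algorithm interpolates the polynomials from many values of the bias, whereas we see only one value.

Our arithmetic tools come from transcendence theory. Lower bounds on $|P(p)|$ for integer polynomials $P$ and almost all $p$ go back to Mahler [13]; Lemma A.3 is a classical fact of this kind (see [15]). Combined with first-order tests, it already gives time $n^{O(1)}2^{O(k^2)}$ for juntas, which at $k=\log n$ is no better than exhaustive search. We need a bound on several derivatives at once. Estimates of that type underlie Gelfond's criterion with multiplicities [11], and we prove the one we need directly.

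## 2 Problem Statement

**Problem 1.** *For which fixed $p$ can every function (1) be learned from examples drawn from $\mu_p$ in time $n^{o(k)+O(1)}$? What is the best exponent for a typical $p$?*

Throughout, $1\le k\le n$, $n\ge3$, and logarithms are natural. We fix $\alpha>0$ with $p\in[\alpha,1-\alpha]$. Constants used by an algorithm may depend on $p$. A *statistical query* of tolerance $\eta$ [10] is a function $\phi(x,y)\in[-1,1]$, and its answer is any number within $\eta$ of $\mathbb E\,\phi(x,f(x))$.

For $U\subseteq[n]$, define the polynomial

$$F_U(z)=\sum_{S\supseteq U}a_S\,z^{|S|-|U|}.$$

Substituting $x_i=(x_i-z)+z$ in (1) gives

$$f(x)=\sum_U F_U(z)\prod_{i\in U}(x_i-z). \tag{2}$$

By independence, for $z\in(0,1)$,

$$F_U(z)=\mathbb E_{\mu_z}[f\,\psi_U^z],\qquad \psi_U^z(x)=\prod_{i\in U}\frac{x_i-z}{z(1-z)}. \tag{3}$$

A *correlation test* on $U$ compares an estimate of $|F_U(p)|$ with a threshold. Write $P^{[j]}=P^{(j)}/j!$. Counting the $j$-element subsets of $S\setminus U$ gives

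$$F_U^{[j]}(z)=\sum_{J\cap U=\emptyset,\ |J|=j}F_{U\cup J}(z). \tag{4}$$

**Definition 1.** For a nonzero polynomial $P=c_P\prod_{i=1}^d(z-\zeta_i)\in\mathbb Z[z]$, let $M(P)=|c_P|\prod_i\max(1,|\zeta_i|)$ be its Mahler measure. The *size* of $P$ is $s(P)=d+\log M(P)$.

Size is nonnegative and additive over products. If $\|P\|_1$ is the sum of the absolute values of the coefficients, the standard inequalities [12] give

$$M(P)\le\|P\|_1\le2^dM(P)\le e^{s(P)}. \tag{5}$$

In particular, only finitely many integer polynomials have size below a given bound.

Let $\Delta$ consist of $\emptyset$ and all subsets of the sets $S$ with $a_S\neq0$. Then $F_U$ is the zero polynomial for $U\notin\Delta$.

**Lemma 2.1.** *We have $|\Delta|\le8^k$. Each $F_U$ has integer coefficients and $\|F_U\|_1\le16^k$. If $F_U\neq0$, then $s(F_U)\le4k$.*

*Proof.* By Möbius inversion, each $a_S$ is an integer with $|a_S|\le2^k$. Substituting $x_i=(1-y_i)/2$ shows that the Fourier coefficients of $f$ under the uniform distribution are multiples of $2^{-k}$. By Parseval's identity at most $4^k$ of them are nonzero. Each is indexed by a set of size at most $k$, and every nonempty member of $\Delta$ lies in one of these sets. Hence $|\Delta|\le 8^k$ and $\sum_S|a_S|\le16^k$. Finally, $k+k\log16\le4k$. ∎

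## 3 Simple Example: A Large Denominator Helps

The $\pm1$-valued parity of $k$ bits has mean $(1-2z)^k$ under $\mu_z$. At $p=1/2$, every test on fewer than $k$ variables returns zero. The same happens at $p=1/\sqrt2$, with $k/2$ in place of $k$, for the parity of $k/2$ disjoint ANDs of two bits. In both cases, $p$ is a root of high multiplicity of an integer polynomial.

Now let $p=a/b$ in lowest terms, and suppose that $F_U\ne0$ vanishes at $p$ to order exactly $j$. By Gauss's lemma, $(bz-a)^j$ divides $F_U$ in $\mathbb Z[z]$. Thus $b^j$ divides the leading coefficient, and $j\le k\log16/\log b$. Moreover, $F_U^{[j]}(p)$ is a nonzero multiple of $b^{-k}$. By (4), adding $j$ suitable variables to $U$ produces a correlation of magnitude at least $(8b)^{-k}$.

So we can certify that $U\in\Delta$ at cost $n^{O(k/\log b)}b^{O(k)}$, up to a polynomial in $n$. The two factors balance at $\log b=\sqrt{\log n}$.

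### 3.1 Key Idea: Why does a typical bias help?

No fixed rational has the right denominator for all $n$, but a typical real number behaves as if it did. If many derivatives of $P$ are tiny at $p$, then many roots of $P$ lie near $p$. Irreducible factors of small size cannot supply these roots, because there are few such polynomials and a typical $p$ stays away from their roots. An irreducible factor of large size cannot supply many either, because a tight cluster of roots would make its discriminant less than one in absolute value.

There is a second obstacle. The polynomial $F_U$ may vanish identically even though $U\in\Delta$. Here we use the nonlinear identity $f^2=f$. The square of the undiscovered part of $f$ has positive lowest-degree coefficients, which cannot cancel. The identity turns this into a nonzero correlation of $f$ itself.

## 4 Algorithm

**Definition 2.** The bias $p$ is *$(k,t,\delta)$-good* if every nonzero $P\in\mathbb Z[z]$ with $s(P)\le4k$ satisfies $|P^{[j]}(p)|\ge\delta$ for some $0\le j\le t$.

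The algorithm first finds $\Delta$ and then reads off the coefficients.

> **Algorithm 1: Grow the Support**
>
> **Input:** $k,t,\delta,\alpha$, and access to examples.
>
> 1. Set $\tau=\delta/8^k$ and $\mathcal F=\{\emptyset\}$. Compute an estimate $\hat p$ of $p$.
> 2. Repeat the following pass until $\mathcal F$ does not change:
>    - For every $W=A\cup B\cup C\cup J$ with $A,B,C\in\mathcal F$, $J\subseteq[n]$, $|J|\le t+1$ and $|W|\le k$, compute $\hat F_W$ within $\tau/4$ of $F_W(p)$.
>    - Add to $\mathcal F$ all subsets of every such $W$ with $|\hat F_W|\ge\tau/2$.
> 3. For $S\in\mathcal F$, let $\hat a_S$ be the integer nearest to $\sum_{U\in\mathcal F,\,U\supseteq S}\hat F_U\,(-\hat p)^{|U|-|S|}$.
>
> **Output:** $\sum_{S\in\mathcal F}\hat a_Sx^S$.

**Sample complexity:** Each estimate takes one statistical query of tolerance

$$\eta=\tau(\alpha/2)^{k+1}/(8k).$$

The query $x_1$ gives $|\hat p-p|\le\eta$. For $z\in[\alpha/2,1-\alpha/2]$ and $|W|\le k$, we have $|\psi_W^z|\le(2/\alpha)^k$ and $|\partial_z\psi_W^z|\le k(2/\alpha)^{k+1}$. By (3), rescaling the answer to the query $(\alpha/2)^k\,y\,\psi_W^{\hat p}(x)$ gives $F_W(p)$ within $\tau/4$. By Hoeffding's inequality, $q$ queries can be answered with total failure probability $\xi\le1/2$ using $O(\eta^{-2}\log(q/\xi))$ fresh examples each.

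## 5 Analysis of the Correlation Tests

### 5.1 A sufficient condition

**Theorem 5.1.** *Let $p$ be $(k,t,\delta)$-good with $\delta\le16^{-k}$. For every target (1), Algorithm 1 outputs $f$ after $n^{t+1}2^{O(k)}$ statistical queries of tolerance $\eta$. From random examples, with probability at least $1-\xi$ it outputs $f$ within time*

$$n^{t+O(1)}\,\delta^{-O(1)}\,\alpha^{-O(k)}\log(1/\xi).$$

*The implied constants are absolute.*

*Proof.* See Appendix A.1, which carries out the squaring argument of Section 3.1. ∎

### 5.2 Which biases are good

For $\lambda\ge1$ and a nonzero $P=c_P\prod_i(z-\zeta_i)\in\mathbb Z[z]$, put

$$m_\lambda(P)=-\log\Big(|c_P|\prod_i\max\big(e^{-\lambda},|p-\zeta_i|\big)\Big).$$

By Jensen's formula, this is the average of $-\log|P|$ over the circle of radius $e^{-\lambda}$ about $p$. Like size, it is additive over products. Below, "irreducible" means nonconstant and irreducible in $\mathbb Z[z]$. Define

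$$\omega_p(\lambda)=\max\Big\{1,\ \sup_{Q\text{ irreducible}}\frac{m_\lambda(Q)}{s(Q)}\Big\}.$$

**Theorem 5.2.** *For every $p\in(0,1)$, $\lambda\ge1$ and $\omega\ge\omega_p(\lambda)$, the bias $p$ is $(k,t,\delta)$-good with $t=\lfloor16\omega k/\lambda\rfloor$ and $\delta=e^{-4\omega k}/4$.*

*Proof.* See Appendix A.2. ∎

Take $\lambda=\log n$, so that $n^t\le e^{16\omega k}$. For any $\omega\ge\omega_p(\log n)$ and constant $\xi$, the two theorems bound the running time by

$$n^{C_0}\,(e^{\omega}/\alpha)^{C_0k}, \tag{6}$$

where $C_0$ is an absolute constant.

**Definition 3.** We call $p$ *Diophantine* if there is $\kappa\ge1$ such that $|P(p)|\ge e^{-\kappa s(P)^2}$ for all nonzero $P\in\mathbb Z[z]$.

Almost every $p\in(0,1)$ is Diophantine (Lemma A.3). Our main result follows.

**Theorem 5.3.** *Every Boolean function of degree at most $k$ can be learned exactly under $\mu_p$, with probability at least $0.99$, within the following times.*

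1. *If $p$ is Diophantine, and hence for almost every $p$: time $n^{O(1)}\,2^{O_p(k\sqrt{\log n})}$.*
2. *For each $\varepsilon>0$ and each $p$ outside a finite set $E_\varepsilon$ of algebraic numbers: time $O_{p,\varepsilon}(n^{\varepsilon k+O(1)})$.*
3. *If $p=1/\pi$: time $n^{O(1)}\,2^{O(k\sqrt{\log n}\,\log\log n)}$.*

*Proof.* The details are in Appendix A.3. The discriminant gives $m_\lambda(Q)\le\lambda+2s(Q)\sqrt\lambda$ for every irreducible $Q$ and every $p$. This handles polynomials of large size. The hypothesis on $p$ handles the others. We then apply (6). ∎

**Remark:** By the simulation of Kearns [10], these bounds persist under random classification noise of rate at most $\nu<1/2$, with polynomial overhead in the running time and in $1/(1-2\nu)$.

## 6 A Matching Statistical Query Lower Bound

In this section labels are $\pm1$. Say that $k$-juntas are *$\Lambda$-hard* under $\mu_p$ if the following holds. For every randomized algorithm that makes at most $\Lambda$ queries of tolerance at least $1/\Lambda$, there are a $k$-junta and a valid oracle for which, with probability at least $1-4/\Lambda$, the hypothesis has error at least $1/2-1/\Lambda$.

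**Theorem 6.1.** *Let $p$ be Diophantine. There are constants $C,\gamma>0$, depending on $p$, such that for all large $n$ and $C\sqrt{\log n}\le k\le\sqrt n$, $k$-juntas are $\exp(\gamma k\sqrt{\log n})$-hard under $\mu_p$.*

A $k$-junta has a decision tree of depth $k$, so the bound applies to trees as well. It rests on two lemmas, proved in Appendix A.4. The first says that $c$ tosses of a typical coin can produce a bit that is fair up to $e^{-\Omega(c^2)}$.

**Lemma 6.2.** *If $p$ is Diophantine, there is $C=C(p)$ such that for every $L\ge1$ some $g:\{0,1\}^c\to\{\pm1\}$ with $c\le C\sqrt L$ satisfies $|\mathbb E_{\mu_p}g|\le e^{-L}$.*

**Lemma 6.3.** *Let $n$ be large and $c\le k\le\sqrt n$. If some $g:\{0,1\}^c\to\{\pm1\}$ satisfies $|\mathbb E_{\mu_p}g|\le1/n$, then $k$-juntas are $\Lambda$-hard under $\mu_p$ whenever $1\le\Lambda\le n^{\lfloor k/c\rfloor/20}$.*

*Proof of Theorem 6.1.* Apply Lemma 6.2 with $L=\log n$. Then $\lfloor k/c\rfloor\ge k/(2C\sqrt{\log n})$, and Lemma 6.3 gives the claim with $\gamma=1/(40C)$. ∎

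**Note:** Exceptional biases occur in every interval. Given $0<p_1<p_2<1$, a threshold function $g$ on enough bits has negative mean under $\mu_{p_1}$ and positive mean under $\mu_{p_2}$. Its mean is therefore zero at some $p\in(p_1,p_2)$. At that bias, Lemma 6.3 gives hardness $n^{\Omega_p(k)}$.

## 7 Conclusion

Under almost every fixed bias, worst-case juntas and decision trees of depth $k$ can be learned in time $n^{O(1)}2^{O(k\sqrt{\log n})}$, and this exponent is optimal for statistical query algorithms. The bias $1/2$ is exceptional, so the uniform junta problem is unaffected. We leave open whether other algorithms can be faster, and whether $k\,\omega_p(\log n)$ gives the statistical query exponent at every bias.

## A Appendix

### A.1 Proof of Theorem 5.1

We begin with the combinatorial step. A family of sets is *down-closed* if it contains all subsets of its members.

**Lemma A.1.** *Let $\mathcal F$ be a nonempty down-closed family with the following property:*

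$(\star)$ *If $U=A\cup B\cup C\cup I$ with $A,B,C\in\mathcal F$ and $|I|\le1$, and $F_U$ is not the zero polynomial, then $U\in\mathcal F$.*

*Then $\Delta\subseteq\mathcal F$.*

*Proof.* Let $g=\sum_{S\in\mathcal F}a_Sx^S$ and $r=f-g=\sum_Sr_Sx^S$. It suffices to show $r=0$. Suppose not, and choose $S_0$ of least size $d$ with $r_{S_0}\ne0$.

Let $\mathcal F_2=\{A\cup B:A,B\in\mathcal F\}$, which is down-closed. We have $S_0\notin\mathcal F$ and $F_{S_0}(0)=a_{S_0}\neq0$. So $(\star)$ forces $S_0\notin\mathcal F_2$. Let $T$ be a minimal subset of $S_0$ outside $\mathcal F_2$. It is nonempty, and by minimality $T=A\cup B\cup\{i\}$ for some $A,B\in\mathcal F$. For $z\in(0,1)$ we compute

$$G(z)=\mathbb E_{\mu_z}[r^2\psi_T^z]$$

in two ways.

First, $r$ vanishes at all points of Hamming weight less than $d$, and it equals $r_S$ at the indicator vector of any $S$ of size $d$. By Möbius inversion, the multilinear expansion of $r^2$ has no terms of degree less than $d$, and its coefficients in degree $d$ are $r_S^2$. Identity (3) holds for any real function on the cube. Applied to $r^2$, it shows that $G$ is a polynomial whose coefficient of $z^{d-|T|}$ is

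$$\sum_{S\supseteq T,\ |S|=d}r_S^2\ \ge\ r_{S_0}^2>0.$$

Second, $f^2=f$ gives $r^2=f\cdot(1-2g)+g^2$. Every monomial of $g^2$ is indexed by a member of $\mathcal F_2$, so it omits a variable of $T$ and contributes zero to $G$. Expand $f$ by (2), and expand $1-2g$ into monomials $x^C$ with $C\in\mathcal F$. Then $G(z)$ is a linear combination of terms

$$F_U(z)\ \mathbb E_{\mu_z}\Big[x^C\prod_{j\in U}(x_j-z)\prod_{j\in T}(x_j-z)\Big].$$

By independence, the expectation is zero unless $U\subseteq T\cup C$ and $T\subseteq U\cup C$. Suppose both inclusions hold and $F_U(z)\neq0$. The first inclusion gives $U\subseteq A\cup B\cup C\cup\{i\}$. Since $\mathcal F$ is down-closed, $(\star)$ applies and $U\in\mathcal F$. The second inclusion then gives $T\in\mathcal F_2$, which is false.

So every term is zero and $G$ vanishes on $(0,1)$. This contradicts the first computation. ∎

*Proof of Theorem 5.1.* Assume all queries are answered within tolerance.

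If $|\hat F_W|\ge\tau/2$, then $F_W(p)\ne0$ and $W\in\Delta$. Hence $\mathcal F\subseteq\Delta$ at all times. By Lemma 2.1 there are at most $8^k$ passes, each with at most $8^{3k}\cdot2n^{t+1}$ tests. This gives the query bound. The time bound follows from the sample bound in Section 4.

We next check that the final family satisfies $(\star)$. Let $U=A\cup B\cup C\cup I$ be as there, with $F_U\ne0$. Since $s(F_U)\le4k$ and $p$ is good, $|F_U^{[j]}(p)|\ge\delta$ for some $j\le t$. The sum in (4) has at most $8^k$ nonzero terms. So some $W=U\cup J'$ with $|J'|=j$ has $|F_W(p)|\ge\tau$. This set lies in $\Delta$, so $|W|\le k$. It is tested in the last pass, with $J=I\cup J'$, and it is accepted. Thus $W\in\mathcal F$, and hence $U\in\mathcal F$.

Lemma A.1 now gives $\mathcal F=\Delta$. Expanding (2) at $z=p$ gives

$$a_S=\sum_{U\in\Delta,\ U\supseteq S}F_U(p)(-p)^{|U|-|S|}.$$

The sum in step 3 differs from this by at most $8^k(\tau/4+16^kk\eta)$. Since $\tau\le128^{-k}$ and $k\eta\le\tau/8$, the difference is less than $1/2$. Rounding therefore recovers $a_S$. ∎

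### A.2 Proof of Theorem 5.2

Let $P\in\mathbb Z[z]$ be nonzero, with degree $d$ and $s(P)\le N:=4k$. Factor $P$ into an integer constant and irreducible polynomials. The constant has $m_\lambda\le0$. By additivity,

$$m_\lambda(P)\le\omega\,s(P)\le\omega N.$$

The Taylor coefficients of $P$ at $p$ satisfy

$$\sum_j|P^{[j]}(p)|\le|c_P|\prod_i(1+|p-\zeta_i|)\le3^dM(P)\le e^{2N}.$$

Since $-m_\lambda(P)$ is the average of $\log|P|$ over the circle $|z-p|=e^{-\lambda}$, and $\sum_{j\ge0}e^{-\lambda j}\le2$, we get

$$e^{-\omega N}\le\max_{|z-p|=e^{-\lambda}}|P(z)|\le2\max_{j\le t}|P^{[j]}(p)|+e^{2N-\lambda(t+1)}.$$

Our choice of $t$ gives $\lambda(t+1)\ge4\omega N$. So the last term is at most $e^{-2\omega N}\le e^{-\omega N}/2$. Hence $\max_{j\le t}|P^{[j]}(p)|\ge e^{-\omega N}/4=\delta$. ∎

### A.3 Proof of Theorem 5.3

**Lemma A.2.** *For every $p\in(0,1)$, $\lambda\ge1$ and irreducible $Q$,*

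$$m_\lambda(Q)\le\min\Big\{\log\frac1{|Q(p)|},\ \ \lambda+2s(Q)\sqrt\lambda\Big\}.$$

*Proof.* The first bound is immediate from the definition. For the second, let $Q$ have degree $d$, size $s$ and roots $\zeta_i$. Put $w_i=\max(1,|p-\zeta_i|)$, and define $u_i\in[0,\lambda]$ by

$$\max(e^{-\lambda},|p-\zeta_i|)=w_ie^{-u_i}.$$

Let $\sigma=\sum_iu_i$ and $H=|c_Q|\prod_iw_i$. Since $w_i\le2\max(1,|\zeta_i|)$, we have $1\le H\le2^dM(Q)\le e^s$. Thus $m_\lambda(Q)=\sigma-\log H\le\sigma$.

For $i\ne j$,

$$|\zeta_i-\zeta_j|\le|p-\zeta_i|+|p-\zeta_j|\le2w_iw_j\,e^{-\min(u_i,u_j)}.$$

The roots of $Q$ are distinct, so its discriminant is a nonzero integer. With products and sums over ordered pairs,

$$1\le|c_Q|^{2d-2}\prod_{i\ne j}|\zeta_i-\zeta_j|\le2^{d(d-1)}H^{2d-2}\exp\Big(-\sum_{i\ne j}\min(u_i,u_j)\Big).$$

Therefore $\sum_{i\ne j}\min(u_i,u_j)\le d^2+2ds\le3s^2$. Using $u_iu_j\le\lambda\min(u_i,u_j)$ for all $i,j$, including $i=j$, we obtain

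$$\sigma^2\le\lambda\sigma+3\lambda s^2.$$

If $\sigma>\lambda$, this gives $(\sigma-\lambda)^2\le3\lambda s^2$. In either case $\sigma\le\lambda+2s\sqrt\lambda$. ∎

**Lemma A.3.** *Almost every $p\in(0,1)$ is Diophantine.*

*Proof.* Let $N\ge1$ be an integer. By (5), at most $(2e^N+1)^{N+1}\le e^{4N^2}$ integer polynomials have size at most $N$. Together they have at most $e^{5N^2}$ roots. The set of $p$ within $e^{-6N^2}$ of one of these roots has measure at most $2e^{-N^2}$. By the Borel–Cantelli lemma, almost every $p$ is transcendental and lies in only finitely many of these sets. Fix such a $p$.

For an irreducible $Q$, put $N=\lceil s(Q)\rceil\le2s(Q)$ and $\lambda=6N^2$. For all but finitely many $Q$, no root of $Q$ is within $e^{-\lambda}$ of $p$. For these $Q$, Lemma A.2 gives

$$\log\frac1{|Q(p)|}=m_\lambda(Q)\le11N^2\le44\,s(Q)^2.$$

The remaining $Q$ do not vanish at $p$, so one constant $\kappa$ works for all irreducible $Q$. The bound extends to products because $\sum_i s_i^2\le(\sum_i s_i)^2$ for $s_i\ge0$. ∎

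For the third part we use a published transcendence measure.

**Theorem A.4** (Nesterenko and Waldschmidt [16]). *There is an absolute constant $c$ such that every nonzero $P\in\mathbb Z[z]$ with $\deg P\le d$ and $\|P\|_1\le L$, where $d\ge1$ and $L\ge3$, satisfies*

$$\log|P(\pi)|\ge-c\,d\,(\log L+d\log d)(1+\log d).$$

*Proof of Theorem 5.3.* By (6), it suffices to bound $\omega_p(\lambda)$ at $\lambda=\log n$. Since $k\le n$, we may assume that $n$ is large. Let $Q$ be irreducible of size $s$. In each case we use the first bound of Lemma A.2 for small $s$ and the second for large $s$.

**Case 1:** $p$ is Diophantine. If $s\le\sqrt\lambda$, then $m_\lambda(Q)/s\le\kappa s\le\kappa\sqrt\lambda$. Otherwise $m_\lambda(Q)/s\le\lambda/s+2\sqrt\lambda\le3\sqrt\lambda$. Hence $\omega_p(\lambda)\le\max(\kappa,3)\sqrt\lambda$.

**Case 2:** Put $s_0=2C_0/\varepsilon$. Let $E_\varepsilon$ be the finite set of roots of nonzero integer polynomials of size at most $s_0$, and let $p\notin E_\varepsilon$. If $s\le s_0$, then $m_\lambda(Q)/s$ is at most a constant that depends only on $p$ and $\varepsilon$. Otherwise it is at most $\lambda/s_0+2\sqrt\lambda$. So for large $n$ we may take $\omega=2\lambda/s_0-\log(1/\alpha)$, and (6) becomes $n^{C_0+\varepsilon k}$.

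**Case 3:** $p=1/\pi$. Apply Theorem A.4 to the reversed polynomial $z^{\deg Q}Q(1/z)$, using (5). This gives $\log(1/|Q(p)|)=O(s^2(1+\log s)^2)$. If $s\le\sqrt\lambda/\log\lambda$, then $m_\lambda(Q)/s=O(\sqrt\lambda\log\lambda)$. Otherwise $m_\lambda(Q)/s\le\sqrt\lambda\log\lambda+2\sqrt\lambda$. Hence $\omega_p(\lambda)=O(\sqrt\lambda\log\lambda)$. ∎

### A.4 Proofs of Lemmas 6.2 and 6.3

*Proof of Lemma 6.2.* All constants below depend only on $\alpha$ and $\kappa$.

**Step 1: Small nonzero values.** Let $h\ge4$ be an integer. More than $2^{h^2}$ polynomials have degree less than $h$ and coefficients in $\{0,\dots,2^h\}$. Their values at $p$ lie in $[0,h2^h]$. By the pigeonhole principle, some nonzero difference $R_h$ of two of them has $|R_h(p)|\le h2^{h-h^2}\le e^{-h^2/3}$. Also $s(R_h)\le h+\log(h2^h)\le3h$. Since $p$ is Diophantine,

$$h^2/3\le\log(1/|R_h(p)|)\le9\kappa h^2. \tag{7}$$

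**Step 2: Values at every scale.** Put $y_0=144\kappa$ and $C_1=108\sqrt\kappa$. We claim that for every real $y\ge0$ there is $Q_y\in\mathbb Z[z]$ with

$$s(Q_y)\le C_1\sqrt y,\qquad e^{-y}\le Q_y(p)\le e^{y_0-y}.$$

We use induction on $\lceil y\rceil$. For $y\le y_0$ take $Q_y=1$. Otherwise let $h=\lfloor\sqrt{y/(9\kappa)}\rfloor\ge4$ and $u=\log(1/|R_h(p)|)$. By (7), $1\le u\le y$. Set $Q_y=\pm R_hQ_{y-u}$, with the sign chosen so that $Q_y(p)>0$. The bounds on $Q_y(p)$ follow at once. Since $\sqrt y\le6h\sqrt\kappa$,

$$\sqrt y-\sqrt{y-u}\ \ge\ \frac{u}{2\sqrt y}\ \ge\ \frac{h}{36\sqrt\kappa}.$$

Thus $s(Q_y)\le3h+C_1\sqrt{y-u}\le C_1\sqrt y$.

**Step 3: Approximating any number.** Put $Y=\lceil L+y_0+1\rceil$ and $d=\lceil C_1\sqrt Y\rceil$. Given $v\in[0,1]$, set $v_0=v$. For $y=0,\dots,Y$, let

$$n_y=\lfloor v_y/Q_y(p)\rfloor,\qquad v_{y+1}=v_y-n_yQ_y(p).$$

Then $0\le v_{y+1}\le e^{y_0-y}$ and $0\le n_y\le e^{y_0+1}$. So $R=\sum_yn_yQ_y$ has degree at most $d$ and satisfies

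$$|R(p)-v|\le e^{y_0-Y}\le e^{-L}/2.$$

By (5), $\|R\|_1\le(Y+1)e^{y_0+1+d}$. Using $z^j=z^j(z+(1-z))^{d-j}$, write

$$R(z)=\sum_{i=0}^db_i\,z^i(1-z)^{d-i}.$$

The $b_i$ are integers with $|b_i|\le2^d\|R\|_1\le e^{C_2\sqrt Y}$, for a constant $C_2$ independent of $v$.

**Step 4: A Boolean function.** Let $c=\lceil C_3\sqrt Y\rceil$ for a large constant $C_3$. Put $B_j=\binom cj$ and $w_j=p^j(1-p)^{c-j}$. For any integers $0\le N_j\le B_j$, some $g:\{0,1\}^c\to\{\pm1\}$ has $\Pr[g=1]=\sum_jN_jw_j$. We choose the $N_j$ so that this sum is within $e^{-L}/2$ of $1/2$.

Start with $N_j=\lfloor B_j/2\rfloor$. The sum is then $1/2-\rho$, where $0\le\rho\le(c+1)(1-\alpha)^c$.

Let $a$ be a mode of the binomial distribution with parameters $c$ and $p$. Then $|a-pc|\le1$ and $B_aw_a\ge1/(c+1)$. For large $C_3$, we have $[a,a+d]\subseteq[\alpha c/2,(1-\alpha/2)c]$. Increase $N_a$ by $\lfloor\rho/w_a\rfloor$. For large $C_3$ this increase is at most

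$$(c+1)^2(1-\alpha)^cB_a\le B_a/8.$$

The remaining deficit $\rho'$ lies in $[0,w_a)$.

Apply Step 3 to $v=\rho'/(p^a(1-p)^{c-a-d})\in[0,1]$, and add $b_i$ to $N_{a+i}$ for $0\le i\le d$. This adds $p^a(1-p)^{c-a-d}R(p)$ to the sum, which is now within $e^{-L}/2$ of $1/2$.

It remains to check the range of the $N_j$. For large $C_3$,

$$B_{a+i}\ge2^{\min(a+i,\,c-a-i)}\ge2^{\alpha c/2}\ge8e^{C_2\sqrt Y}.$$

So each altered $N_j$ has $B_j\ge8$ and has moved by at most $B_j/4$ from $\lfloor B_j/2\rfloor$. It therefore lies in $[0,B_j]$. The resulting $g$ has $|\mathbb Eg|\le e^{-L}$, and $c=O(\sqrt L)$. ∎

*Proof of Lemma 6.3.* We build many nearly orthogonal juntas and apply the standard argument of [3, 17].

Let $\ell=\lfloor k/c\rfloor$ and $w=\lfloor\sqrt n\rfloor$. Since $c\ell w\le n$, we can choose disjoint blocks $x^{(i,j)}$ of $c$ variables, for $i\in[\ell]$ and $j\in[w]$. For $u\in[w]^\ell$, define the $k$-junta

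$$f_u(x)=\prod_{i=1}^\ell g\big(x^{(i,u_i)}\big).$$

A Hamming ball of radius $\ell/2$ in $[w]^\ell$ has at most $2^\ell w^{\ell/2}$ points. Greedy selection [9] therefore gives $K\ge(w/4)^{\ell/2}$ words at pairwise distance greater than $\ell/2$. For large $n$, we have $\Lambda^4\le n^{\ell/5}\le K\le n^\ell$.

For distinct selected words $u,v$, the product $f_uf_v$ is a product of more than $\ell$ independent copies of $g$. Hence $|\mathbb Ef_uf_v|\le n^{-\ell}\le1/K$, and the Gram matrix of the selected functions has operator norm at most $2$. Consequently, every function $h$ with $|h|\le1$ satisfies $\sum_u(\mathbb E\,hf_u)^2\le2$. In particular, at most $2\Lambda^2$ selected words have $|\mathbb E\,hf_u|>1/\Lambda$.

Write each query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Let the oracle answer $\mathbb E\phi_0$ whenever that answer is valid, and answer exactly otherwise. Fix the algorithm's randomness, and consider the run in which every answer is $\mathbb E\phi_0$. This run determines at most $\Lambda$ functions $\phi_1$ and one hypothesis. At most $2\Lambda^2(\Lambda+1)\le4\Lambda^3$ targets have correlation of magnitude above $1/\Lambda$ with one of these functions.

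For every other target, the actual run coincides with this one, and the hypothesis has error at least $1/2-1/\Lambda$. Such targets form a fraction at least $1-4\Lambda^3/K\ge1-4/\Lambda$ of the family. Averaging over the algorithm's randomness gives one target on which this happens with probability at least $1-4/\Lambda$. ∎
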